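\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\best}{\mathit{best}}
\newcommand{\secu}{\mathit{sec}}
\newcommand{\Case}[1]{\medskip\noindent\emph{Case #1.}}

\title{Iterated Weak Dominance in Games with Perfect Information:\\
a Classification of the Finite Outcome Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ewerhart showed that the maximal iterated elimination of weakly dominated strategies solves a finite strictly competitive game with perfect information within a number of rounds that depends only on the number of outcomes. Apt and Simon extended this to some well-founded games, in which the tree may be infinite but every play is finite. We determine what happens for other preferences. Fix $n\ge 2$ players and a finite set of $m$ outcomes, no two of which are equally good for any player. For dominance by pure strategies we prove two trichotomies about the games with outcomes in this set. Each case is characterized by an explicit condition on the players' rankings.

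The first one concerns well-founded games. Either all of them are solved in $2(m-1)$ rounds, or each is solved in finitely many rounds but there is no common bound, or in some game a player has no strategy left after $\omega$ rounds. The first case occurs exactly when every non-empty set of outcomes contains one that is worst for all players, or best for one player and worst for all the others.

The second one concerns finite games. The largest number of rounds needed for a game with at most $N$ nodes is bounded, $\Theta(\log N)$, or $\Theta(N)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how long it takes to solve an extensive game with perfect information by the iterated elimination of weakly dominated strategies (IEWDS). Throughout, dominance is by pure strategies and the elimination is \emph{maximal}: each round removes all weakly dominated strategies of all players. A game is solved when a single outcome remains. The number of rounds measures how many levels of reasoning about each other the players need.

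It goes back to \cite{Mou79} and \cite{Gre83} that IEWDS solves a finite game with perfect information if no player is indifferent between two different outcomes. By analogy with backward induction one would expect the number of rounds to grow with the length of the game. Ewerhart \cite{Ewe02} found that for strictly competitive games it does not. If there are $m$ outcomes, then $m-1$ rounds suffice, whatever the tree.

Apt and Simon \cite{AS23} considered both facts for \emph{well-founded} games, in which all plays are finite but the tree need not be. They showed that a large class of these games, including all games studied below, can be solved by a suitably ordered, possibly transfinite, elimination. They also proved Ewerhart's bound for the strictly competitive well-founded games that satisfy an additional assumption, called WD-admissibility.

These results raise two questions. For which preferences is the number of rounds bounded independently of the tree, and how fast does it grow for the others? And for which preferences does the maximal elimination, which requires no choice of an order, solve every well-founded game? We answer both for any finite number $n\ge2$ of players and any finite set $O$ of outcomes. If some player is indifferent between two outcomes in $O$, then already the game in which he chooses between them cannot be solved. So we assume that each player ranks $O$ strictly.

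Call an outcome \emph{extreme} in a set $X\subseteq O$ if each player ranks it first or last in $X$. Call it \emph{removable} if moreover at most one player does not rank it last. Our first main result, Theorem~\ref{thm:wf}, distinguishes three cases.
\begin{itemize}
\item If each non-empty subset of $O$ has a removable outcome, then all well-founded games are solved in $2(|O|-1)$ rounds.
\item If this fails, but each non-empty subset has an outcome that is removable or best for everybody, then each well-founded game is solved in finitely many rounds, with no common bound.
\item Otherwise some well-founded game becomes empty after $\omega$ rounds.
\end{itemize}

Our second main result, Theorem~\ref{thm:growth}, determines the order of growth of the number of rounds needed for the games with at most $N$ nodes. Outside of the first case above it is either $\log N$ or $N$. For two players it is $\log N$ exactly when their rankings differ by a separable permutation. For three or more players it is $\log N$ exactly when each non-empty subset of $O$ has an extreme outcome.

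\begin{example}
\label{ex:table}
The table shows what the two theorems give for some small outcome sets. Each word is the ranking of one player, from best to worst.
\begin{center}
\begin{tabular}{l|l|l}
rankings & rounds for $N$ nodes & well-founded games\\ \hline
$abc,\ cba$ & bounded & all solved\\
$abc,\ bac$ & bounded & all solved\\
$ab,\ ab,\ ba$ & bounded & all solved\\
$abc,\ acb$ & $\Theta(\log N)$ & all solved\\
$abcd,\ badc$ & $\Theta(\log N)$ & some become empty\\
$ab,\ ab,\ ba,\ ba$ & $\Theta(\log N)$ & some become empty\\
$abcd,\ bdac$ & $\Theta(N)$ & some become empty\\
$abc,\ bca,\ cab$ & $\Theta(N)$ & some become empty\\
$abcd,\ abcd,\ badc$ & $\Theta(N)$ & some become empty
\end{tabular}
\end{center}
The first line is a strictly competitive case. The second and the fourth line show that a common worst outcome is harmless, while a common best outcome can destroy the bound. By the sixth line, a win or lose game between two teams of two players can become empty. Further, the fifth and the last line show that it matters how many players share a ranking. \hfill$\Box$
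\end{example}

The main difficulty is that the strategies surviving a given number of rounds are in general not described by a set of surviving moves. A player who passes up a safe payoff has to keep a chance of a better one somewhere later in the tree, which links his choices in different subgames; see \cite[Example 1]{BPRS16}. For the upper bounds we therefore compare IEWDS with simpler procedures that only delete moves. For the logarithmic lower bound and for the games that become empty we show that the links no longer affect dominance once the players alternate and each move is offered in $|O|+2$ identical copies.

Several ingredients come from earlier work. The comparison of elimination procedures (Lemma~\ref{lem:safe}) adapts to well-founded games a result of \O sterdal \cite{Ost05} on finite games, which builds on \cite{Gre83}. Removing an outcome in two rounds (Lemma~\ref{lem:remove}) is Ewerhart's idea. Lemma~\ref{lem:mso} is an application of the composition method for monadic second-order logic \cite{She75}, and Lemma~\ref{lem:contract} uses the tree contraction of \cite{MR85}.

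Iterated weak dominance in games with infinite plays was studied in \cite{Ber07} and \cite{BRS14} for win or lose objectives. The local test for dominance in Lemma~\ref{lem:arena} is modelled on the description of the first round given in \cite[Theorem 11]{BPRS16}. A classification of preferences by a different property, the existence of subgame perfect equilibria in certain games with infinite plays, appears in \cite{LeR15}. We do not consider infinite plays or infinite outcome sets, and we do not claim that the constant $2(|O|-1)$ is optimal.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Strategic games}

Fix players $1,\dots,n$, where $n\ge2$. A \bfe{strategic game} $H$ assigns to each player $i$ a set $H_i$ of strategies and a payoff function $p_i:H_1\times\dots\times H_n\to\mathbb R$. The \bfe{outcome} of a joint strategy $s$ is $p(s):=(p_1(s),\dots,p_n(s))$. The game is \bfe{trivial} if it has exactly one outcome, and \bfe{empty} if some $H_i$ is empty. We put $H_{-i}:=\prod_{j\ne i}H_j$.

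We write $s_i\le_H t_i$ if $p_i(s_i,q)\le p_i(t_i,q)$ for all $q\in H_{-i}$. When $H$ results from a larger game by removing strategies, we use this notation also for the strategies $s_i,t_i$ of the larger game. A strategy $s_i\in H_i$ is \bfe{weakly dominated} in $H$ by $t_i\in H_i$ if $s_i\le_H t_i$ and not $t_i\le_H s_i$.

Let $H^0:=H$. The game $H^{\alpha+1}$ results from $H^\alpha$ by removing all strategies weakly dominated in $H^\alpha$, and for a limit ordinal $\gamma$ we put $H_i^\gamma:=\bigcap_{\alpha<\gamma}H_i^\alpha$. We say that $H$ is \bfe{solved in $\alpha$ rounds} if $H^\alpha$ is trivial. Further rounds do not change a trivial game. So if $H^\omega$ is empty, then $H$ is not solved in any number of rounds. The letters $k$ and $l$ always denote finite ordinals.

\subsection{Well-founded games}

Let $O\subseteq\mathbb R^n$. An \bfe{$O$-game} $G$ is a rooted tree without infinite paths, in which each non-leaf node is \bfe{owned} by a player and each leaf carries an outcome from $O$. A strategy of player $i$ selects a child of each node that he owns. A joint strategy determines a path from the root to a leaf, its \bfe{play}, and its outcome is the outcome of this leaf. This defines a strategic game $\Gamma(G)$, whose outcomes are those of the leaves of $G$. We write $\Gamma^\alpha(G)$ for $(\Gamma(G))^\alpha$ and apply the terminology of strategic games directly to $G$.

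The restriction of a strategy $s$ to the subgame rooted at a node $u$ is denoted by $s^u$. A strategy of player $i$ \bfe{allows} $u$ if it follows the path from the root to $u$ at all nodes of player $i$ that precede $u$. So a play passes through $u$ iff all $n$ strategies allow $u$. As there are no infinite paths, we can argue by induction on the ordinal rank of a tree.

\subsection{Outcome sets}

\emph{From now on $O\subseteq\mathbb R^n$ is a fixed finite set with $m\ge1$ elements which is \bfe{tie-free}, i.e., different elements of $O$ differ in every coordinate.} We write $x<_i y$ for $x_i<y_i$.

Let $x\in X\subseteq O$. We call $x$ \bfe{extreme} in $X$ if each player ranks it first or last in $X$. The players who do not rank it last are then its \bfe{winners}. We call $x$ \bfe{removable} in $X$ if it is extreme with at most one winner, and a \bfe{common best} outcome of $X$ if all players rank it first. A \bfe{split} of $X$ is a partition into two non-empty parts such that each player ranks one part entirely above the other. Different players may prefer different parts. We say that $O$ is
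\begin{itemize}
\item \bfe{peelable} if each non-empty subset of $O$ has a removable outcome,
\item \bfe{weakly peelable} if each non-empty subset of $O$ has a removable or a common best outcome,
\item \bfe{separable} if each subset of $O$ with at least two elements has a split,
\item \bfe{tame} if either $n=2$ and $O$ is separable, or $n\ge3$ and each non-empty subset of $O$ has an extreme outcome.
\end{itemize}
A peelable set is weakly peelable, and a weakly peelable set is tame. The first two notions can also be described in terms of payoffs.

\begin{note}
\label{note:stakes}
$O$ is peelable iff the payoffs can be changed, without changing any ranking, so that each outcome has the form $(\pm a,\dots,\pm a)$ for some $a>0$, with at most one plus sign. It is weakly peelable iff this is possible when the outcomes $(a,\dots,a)$ are admitted as well.
\end{note}

\begin{proof}
Enumerate $O$ so that each $x^j$ is removable (respectively, removable or common best) in $\{x^1,\dots,x^j\}$. Give $j$ to the winners of $x^j$ in this set and $-j$ to the other players. This preserves the rankings. For the converse take in a given subset an outcome with the largest $a$.
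\end{proof}

So for two players $O$ is weakly peelable iff it can be drawn on the two diagonals of the plane. The corresponding permutations form the X-class, see \cite{Eli11}.

\section{Preliminary lemmas}
\label{sec:lemmas}

\subsection{From finite to well-founded games}

In an infinite strategic game a weakly dominated strategy need not be dominated by a surviving one. We first show that in $O$-games this does not happen in any finite round.

We view an $O$-game as a relational structure. Its elements are the nodes, and it has the reflexive ancestor relation and a unary predicate for each player and each outcome. The children of a node are not ordered. MSO stands for monadic second-order logic.

\begin{lemma}
\label{lem:mso}
An MSO sentence that is true in all finite $O$-games is true in all $O$-games.
\end{lemma}

\begin{proof}
We use the version of MSO with set variables only. Its atomic formulas state that one set is included in another, or that some element of one set is an ancestor of some element of another. Write $A\equiv_d B$ if the forests $A$ and $B$, possibly with finitely many further unary predicates, satisfy the same sentences of quantifier depth at most $d$. For a fixed signature $\equiv_d$ has finitely many classes. Playing the Ehrenfeucht--Fra\"iss\'e game componentwise shows that $\equiv_d$ is preserved by arbitrary disjoint unions and by adding a new root with given labels.

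Let $\kappa A$ denote the disjoint union of $\kappa$ copies of $A$. We claim that for each $d$ and each signature there is a finite $c$ such that $\kappa A\equiv_d\kappa' A$ for all $A$ and all cardinals $\kappa,\kappa'\ge c$. For $d=0$ take $c=1$. For $d>0$ add a unary predicate, let $e$ be the number of $\equiv_{d-1}$ classes and $c'$ the constant for $d-1$ in the extended signature, and put $c:=ec'$. A subset of $\kappa A$ divides the copies according to their $\equiv_{d-1}$ classes into groups of sizes $\kappa_1,\dots,\kappa_e$, at least one of which is $\ge c'$. In $\kappa' A$ assign $\min(\kappa_j,c')$ copies to the $j$th class and all remaining copies to a class with $\kappa_j\ge c'$. In each copy choose a subset that realizes its class. The sizes of corresponding groups are equal or both at least $c'$, so the two expanded structures are $\equiv_{d-1}$ equivalent. By symmetry the claim follows.

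Now each $O$-game is $\equiv_d$ equivalent to a finite one, by induction on the rank. Indeed, replace the subgames at the children of the root by equivalent finite games, using one representative per class, and retain at most $c$ copies of each representative.
\end{proof}

\begin{lemma}
\label{lem:dp}
Let $G$ be an $O$-game. For each $k$ and each strategy $s_i\in\Gamma_i(G)$ there is $t_i\in\Gamma_i^{k+1}(G)$ with $s_i\le_{\Gamma^k(G)}t_i$. In particular no game $\Gamma^k(G)$ is empty.
\end{lemma}

\begin{proof}
For finite games this follows by induction on $k$, since in a finite preorder each element lies below a maximal one. Next, code a strategy by the set of nodes that it selects. One can express in MSO that a set codes a strategy of player $i$ and that the play of $n$ coded strategies has a given outcome. As $O$ is finite, one can then compare payoffs and, by induction on $k$, express membership in $\Gamma^k_i(G)$. So for fixed $k$ and $i$ the claim is an MSO sentence, and Lemma~\ref{lem:mso} applies.
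\end{proof}

Incidentally, `$\Gamma^{m-1}(G)$ is trivial' is an MSO sentence too. So Ewerhart's bound carries over to all strictly competitive well-founded games with $m$ outcomes, as asked in \cite{AS23}. We shall not need this.

\subsection{Safe sets of edges}

Let $F$ be a set of edges of an $O$-game $G$ such that each non-leaf node has an outgoing edge outside of $F$. We denote by $G-F$ the $O$-game formed by the nodes that can be reached from the root without using $F$. We call $F$ \bfe{safe} if for each strategy $s_i$ of each player there is a strategy $t_i$ that uses no edge from $F$ and satisfies $s_i\le_{\Gamma(G)}t_i$.

All our upper bounds rest on the following lemma. For finite games it is essentially a consequence of the main result of \cite{Ost05}. The proof below uses the triangle argument known from rewriting theory \cite{Tak95}.

\begin{lemma}
\label{lem:safe}
If $F$ is safe and $G-F$ is solved in $k$ rounds, then $G$ is solved in $k+1$ rounds.
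\end{lemma}

\begin{proof}
Consider non-empty strategic games with outcomes in $O$. Call such a game $A$ \emph{regular} if for each $l$ and each $a_i\in A^l_i$ there is $a'_i\in A_i^{l+1}$ with $a_i\le_{A^l}a'_i$. Write $A\rhd B$ if there are maps $e_i:B_i\to A_i$ such that
\begin{itemize}
\item $p(e(b))=p(b)$ for each joint strategy $b$ of $B$, and
\item for each $a_i\in A_i$ there is $b_i\in B_i$ with $a_i\le_A e_i(b_i)$.
\end{itemize}

We claim that if $A$ is regular and $A\rhd B$, then $B\rhd A^1$. For $a_i\in A_i^1$ choose $f_i(a_i)\in B_i$ with $a_i\le_A e_i(f_i(a_i))$. Since $a_i$ is not weakly dominated in $A$, these two strategies give player $i$ the same payoff against each element of $A_{-i}$. As $O$ is tie-free, they give the same outcome. Replacing the strategies one at a time we get $p(a)=p(e(f(a)))=p(f(a))$ for each joint strategy $a$ of $A^1$. Further, for $b_i\in B_i$ regularity yields $a_i\in A_i^1$ with $e_i(b_i)\le_A a_i\le_A e_i(f_i(a_i))$. Since $e$ preserves outcomes, $b_i\le_B f_i(a_i)$. This proves the claim.

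If $A$ and $B$ are both regular, then repeated use of the claim gives
\[
A\rhd B\rhd A^1\rhd B^1\rhd\dots\rhd B^k\rhd A^{k+1}.
\]
In particular each outcome of the non-empty game $A^{k+1}$ is an outcome of $B^k$.

Now let $A:=\Gamma(G)$ and let $B$ consist of the strategies that use no edge from $F$. As $F$ is safe, the inclusion maps show that $A\rhd B$. Restriction to $G-F$ maps each $B_i$ onto $\Gamma_i(G-F)$ and preserves outcomes. Hence, by induction on $l$, the set $B_i^l$ is the preimage of $\Gamma_i^l(G-F)$. So $B^k$ is trivial, and by Lemma~\ref{lem:dp} both $A$ and $B$ are regular. Thus $A^{k+1}$ is trivial.
\end{proof}

\subsection{Games with repeated moves}

We now introduce games in which IEWDS can be followed move by move. An \bfe{arena} is a directed graph without infinite paths or cycles, whose vertices we call \bfe{positions}. Each terminal position carries an outcome from $O$, each other position is owned by a player, and \emph{no edge joins two positions with the same owner}.

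For each position $v$ we define an $O$-game $G(v)$. Its root is a copy of $v$. For each edge $v\to w$ the root has $m+2$ children, each of which is the root of a copy of $G(w)$. So each node is a copy of a position, and we identify the subgame at a node with the game of that position. We abbreviate $\Gamma^k(G(v))$ to $\Gamma^k(v)$. Permuting sibling copies of the same position, together with their subtrees, is an automorphism of $G(v)$ and therefore preserves each $\Gamma^k(v)$.

Let $E_k$ be the set of edges $v\to w$ such that some strategy of the owner of $v$ in $\Gamma^k(v)$ moves at the root to a copy of $w$. The sets $E_k$ decrease with $k$, and $E_0$ contains all edges. By Lemma~\ref{lem:dp} each non-terminal position has an outgoing edge in $E_k$. We use the following notions, in which $s$ and $t$ are strategies of player $i$ in $G(v)$.
\begin{itemize}
\item A \bfe{$k$-node} is a node reached from the root along copies of edges from $E_k$. A \bfe{$k$-leaf} is a leaf that is a $k$-node.
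\item $t$ is a \bfe{$k$-strategy} if it moves to a $k$-node at each $k$-node of player $i$ that it allows.
\item $P_k(s)$ is the set of payoffs of player $i$ at the $k$-leaves allowed by $s$.
\item $t$ \bfe{$k$-beats} $s$ if $t$ is a $k$-strategy, $a\ge b$ for all $a\in P_k(t)$ and $b\in P_k(s)$, and $a>b$ for some such $a$ and $b$.
\item $s$ is \bfe{$k$-good} if for each $k$-node $u$ of player $i$ allowed by $s$, no strategy in $G(u)$ $k$-beats $s^u$.
\item Two leaves are \bfe{$i$-compatible} if they are equal or the paths to them part at a node not owned by player $i$.
\end{itemize}
Note that $P_k(t)$ is non-empty for a $k$-strategy $t$, and that the play of $n$ $k$-strategies ends in a $k$-leaf.

\begin{lemma}
\label{lem:arena}
The following holds for all $k$, all positions $v$ and all players $i$.
\begin{enumerate}[(a)]
\item Each $s\in\Gamma_i^k(v)$ is a $k$-strategy, and $s^u\in\Gamma_i^k(u)$ for each $k$-node $u$ allowed by $s$.
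\item For any two $i$-compatible $k$-leaves some strategy in $\Gamma_i^k(v)$ allows both.
\item A strategy $s\in\Gamma_i^k(v)$ belongs to $\Gamma_i^{k+1}(v)$ iff it is $k$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. Assume the lemma for all $l<k$. By part (c), for each position $v$
\begin{equation}
\label{eq:good}
\Gamma_i^k(v)=\{s\mid s\text{ is $l$-good for all }l<k\}.
\end{equation}

\noindent(a) The node $u$ is an $l$-node for all $l<k$. So the $l$-nodes of $G(u)$ allowed by $s^u$ are $l$-nodes of $G(v)$ allowed by $s$, and $s^u\in\Gamma_i^k(u)$ by \eqref{eq:good}. If player $i$ owns $u$, then $s$ moves at $u$ to a $k$-node by the definition of $E_k$.

\medskip\noindent(b) Let $z$ and $z'$ be the two leaves. We use induction on the rank of $G(v)$. The claim is clear if $v$ is terminal.

\Case{1} Player $i$ does not own $v$.

For each child $u$ of the root choose a strategy in $\Gamma_i^k(u)$ that allows those of the leaves $z,z'$ that lie in the subtree of $u$. This is possible by the induction hypothesis and Lemma~\ref{lem:dp}. By \eqref{eq:good} the combined strategy is in $\Gamma_i^k(v)$.

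\Case{2} Player $i$ owns $v$.

Then $z$ and $z'$ lie in the subtree of the same child $u$ of the root. By the definition of $E_k$ and by symmetry some $s\in\Gamma_i^k(v)$ moves to $u$. If $u$ is a leaf we are done. Otherwise $u$ is owned by another player.

For each $l<k$ choose an $l$-leaf allowed by $s$ with the payoff $\max P_l(s)$. At most $m$ different leaves are needed, since for all $l$ with the same maximum we can use the leaf chosen for the largest such $l$. Call a child of $u$ a \emph{target} if its subtree contains $z$ or $z'$. There are at most two targets, and each move at $u$ comes in $m+2$ copies. So, after applying to $s$ an automorphism that permutes the children of $u$, we can assume that no chosen leaf lies in the subtree of a target.

For each target $u'$ replace $s^{u'}$ by a strategy in $\Gamma_i^k(u')$ that allows those of the leaves $z,z'$ that lie in its subtree. Such a strategy exists by the induction hypothesis. The resulting strategy $\tilde s$ allows $z$ and $z'$. It still allows the chosen leaves, so $\max P_l(\tilde s)\ge\max P_l(s)$ for all $l<k$.

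By \eqref{eq:good} it remains to show that $\tilde s$ is $l$-good for $l<k$. At the nodes other than the root the required condition is inherited from $s$ or from the inserted strategies. So suppose that some $t$ $l$-beats $\tilde s$ at the root. Then $\min P_l(t)\ge\max P_l(s)$. Since $t$ does not $l$-beat $s$, we have $P_l(t)=P_l(s)=\{g\}$ for some $g$. Hence all elements of $P_l(\tilde s)$ are at most $g$ and one of them is smaller. The smaller payoff occurs in the subtree of a target $u'$, because elsewhere $\tilde s$ agrees with $s$.

By (a) the strategy $s^{u'}$ belongs to $\Gamma_i^l(u')$ and yields $g$ against each element of $\Gamma_{-i}^l(u')$. The strategy $\tilde s^{u'}$ yields at most $g$ against each of them and, by part (b) for $l$, less than $g$ against one of them. So $\tilde s^{u'}$ is weakly dominated in $\Gamma^l(u')$. This contradicts $\tilde s^{u'}\in\Gamma_i^k(u')$.

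\medskip\noindent(c) Suppose that $s$ is not $k$-good, so that some $t$ $k$-beats $s^u$ for a $k$-node $u$ allowed by $s$. Let $\tilde s$ result from $s$ by replacing $s^u$ by $t$. Against any $q\in\Gamma_{-i}^k(v)$ the plays of $s$ and $\tilde s$ either coincide, or both pass through $u$ and by (a) end in $k$-leaves. So $s\le_{\Gamma^k(v)}\tilde s$.

We show that $\tilde s$ is strictly better against some $q\in\Gamma_{-i}^k(v)$. If $\max P_k(t)>\max P_k(s^u)$, take a $k$-leaf in the subtree of $u$ that is allowed by $\tilde s$ and has the payoff $\max P_k(t)$. Otherwise $P_k(t)$ has a single element, which exceeds $\min P_k(s^u)$. Then take a $k$-leaf in this subtree that is allowed by $s$ and has the payoff $\min P_k(s^u)$. By (b) some $q\in\Gamma_{-i}^k(v)$ allows the leaf taken, and this $q$ is as required. Lemma~\ref{lem:dp} applied to $\tilde s$ now yields a strategy in $\Gamma_i^k(v)$ that weakly dominates $s$.

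Conversely, suppose that $t$ weakly dominates $s$ in $\Gamma^k(v)$. Take $q\in\Gamma_{-i}^k(v)$ against which $t$ is strictly better. The two plays end in $k$-leaves and part at a $k$-node $u$ of player $i$. Let $z$ and $z'$ be any $k$-leaves in the subtree of $u$ allowed by $s$ and $t$, respectively. The paths to them part at $u$, so they are $j$-compatible for all $j\ne i$. By (b) some element of $\Gamma_{-i}^k(v)$ allows both. Hence player $i$ gets at $z'$ at least as much as at $z$. So $t^u$ $k$-beats $s^u$, and $s$ is not $k$-good.
\end{proof}

We shall use this lemma only through the following rules. Let $\Out_k(w)$ be the set of outcomes of the terminal positions reachable from $w$ along $E_k$, and put
\[
\best_i^k(w):=\max\{x_i\mid x\in\Out_k(w)\},\qquad
\secu_i^k(w):=\max_t\,\min P_k(t),
\]
where $t$ ranges over the $k$-strategies of player $i$ in $G(w)$. So $\secu_i^k(w)$ is the payoff that player $i$ can secure from $w$ when everybody moves along $E_k$.

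\begin{lemma}
\label{lem:rules}
The set of outcomes of $\Gamma^k(v)$ is $\Out_k(v)$. Further, let $v\to w$ be an edge in $E_k$ and let $i$ be the owner of $v$.
\begin{enumerate}[(i)]
\item If $\best_i^k(w)>\secu_i^k(w')$ for each other edge $v\to w'$ in $E_k$, then $v\to w$ is in $E_{k+1}$.
\item Suppose that for some edge $v\to w'$ in $E_k$ all outcomes in $\Out_k(w')$ give player $i$ at least $\best_i^k(w)$ and one gives him more. Then $v\to w$ is not in $E_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from parts (a) and (b) of Lemma~\ref{lem:arena}.

(i) Let $s$ move to a copy of $w$ and allow a $k$-leaf $z$ with the payoff $\best_i^k(w)$. By Lemma~\ref{lem:dp} we have $s\le_{\Gamma^k(v)}t$ for some $t\in\Gamma_i^{k+1}(v)$. Suppose that $t$ moves to a copy of some $w'\ne w$. Then $v\to w'$ is in $E_k$, and $t$ allows a $k$-leaf $z'$ with a payoff at most $\secu_i^k(w')$. By Lemma~\ref{lem:arena}(b) some $q\in\Gamma_{-i}^k(v)$ allows $z$ and $z'$. Then $p_i(s,q)>p_i(t,q)$, a contradiction. So $t$ moves to a copy of $w$.

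(ii) Take a $k$-strategy that moves to a copy of $w'$ and allows a $k$-leaf with a payoff above $\best_i^k(w)$. It $k$-beats each strategy in $\Gamma_i^k(v)$ that moves to a copy of $w$. Now apply Lemma~\ref{lem:arena}(c).
\end{proof}

\section{Well-founded games}
\label{sec:wf}

We begin with the reductions that yield the positive results.

\begin{lemma}
\label{lem:remove}
Let $G$ be a non-trivial $O$-game and let $X$ be its set of outcomes.
\begin{enumerate}[(i)]
\item If $X$ has a removable outcome, then at most two successive deletions of safe sets turn $G$ into a game with fewer outcomes.
\item If $X$ has a common best outcome, then $G$ is solved in finitely many rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x$ be removable in $X$. Let $U$ be the set of nodes in whose subtrees all leaves carry $x$, and let $F$ be the set of edges that enter $U$ from outside. The root is not in $U$, and each non-leaf node outside of $U$ has a child outside of $U$. So $G-F$ is defined and does not have the outcome $x$.

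\Case{1} Each edge in $F$ starts at a node whose owner ranks $x$ last in $X$.

Given a strategy, replace each of its moves in $F$ by a move outside of $F$. If the plays of the old and the new strategy differ, then they part at a node where the old one enters $U$ and so yields the player's worst outcome. Hence $F$ is safe.

\Case{2} Otherwise.

Then $x$ has a unique winner $i$. Let $W$ be the set of nodes from which he can force $x$. Thus a leaf is in $W$ iff it carries $x$, a node of player $i$ is in $W$ iff one of its children is, and any other node is in $W$ iff all its children are. Let $F'$ be the set of edges that leave $W$. They all start at nodes of player $i$. Given a strategy of his, replace each of its moves in $F'$ by a move within $W$. If the old and the new play differ, then they part in $W$, and the new one stays in $W$ and ends with his best outcome $x$. Hence $F'$ is safe.

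If the root is in $W$, then $G-F'$ is trivial. Otherwise note that a node of $G-F'$ has only the outcome $x$ in its subtree iff it is in $W$. Indeed, no path leaves $W$ any more, while from a node outside of $W$ one can reach a leaf staying outside of $W$. No edge enters $W$ from outside at a node of player $i$. So the argument of Case 1 applies to $G-F'$ and removes $x$.

\medskip
(ii) Let $v_0,\dots,v_h$ be the path from the root to a leaf with the common best outcome. For $j=h-1,\dots,0$ delete in turn all edges at $v_j$ other than the one to $v_{j+1}$. Each of these $h$ sets is safe, since by then the move to $v_{j+1}$ guarantees the common best outcome. The resulting game is trivial, so by Lemma~\ref{lem:safe} $G$ is solved in $h$ rounds.
\end{proof}

We now turn to the sets without a removable outcome. We say that $O$ \bfe{has slow games} if there is a constant $C$ such that for each $k\ge1$ some $O$-game with at most $C^k$ nodes is not solved in $k$ rounds. We call $X\subseteq O$ \bfe{layered} if it has a split in which all players prefer the same part.

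\begin{lemma}
\label{lem:connected}
Suppose that a non-empty set $X\subseteq O$ has no removable outcome and is not layered. Then $O$ has slow games, and $\Gamma^\omega(G)$ is empty for some $O$-game $G$.
\end{lemma}

\begin{proof}
Note that $|X|\ge2$. Draw an arrow from $x\in X$ to $y\in X$ if some player prefers $x$ to $y$. The resulting graph is strongly connected. Indeed, if the set of outcomes reachable from some outcome were a proper subset of $X$, then all players would rank it below its complement.

Consider the arena in which the players take turns, and each may replace the current outcome by one that he likes less. Formally, the positions are the pairs $(x,h)$ with $x\in X$ and $h\ge0$. The position $(x,0)$ is terminal and carries $x$. For $h\ge1$ the owner of $(x,h)$ is the player $i\equiv h\pmod n$, and there is an edge to $(y,h-1)$ for each $y\in X$ with $y\le_i x$. We call the edge \emph{flat} if $y=x$. Let $K:=nm$. We prove by induction on $k$ that
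\begin{equation}
\label{eq:inv}
E_k\text{ contains all flat edges and all edges that leave a position $(x,h)$ with }h>Kk.
\end{equation}
This is clear for $k=0$. Assume it for $k$. If everybody uses flat edges, the current outcome never changes. If the opponents of player $i$ do so, it can only get worse for him. So for all $i$, $y$ and $h$
\begin{equation}
\label{eq:flat}
\secu_i^k(y,h)\le y_i\le\best_i^k(y,h).
\end{equation}
Next, let $x^*$ be the best outcome of player $i$ in $X$. We claim that for all $y\in X$
\begin{equation}
\label{eq:high}
\text{if }h\ge K(k+1),\text{ then }\Out_k(y,h)=X\text{ and }\secu_i^k(y,h)<x^*_i.
\end{equation}
By \eqref{eq:inv} all edges are available during the first $K$ moves from $(y,h)$. Each player moves once in any $n$ consecutive moves. So the players can follow any path of fewer than $m$ arrows, using flat edges while they wait and afterwards. This gives $\Out_k(y,h)=X$. For $y\ne x^*$ the inequality follows from \eqref{eq:flat}. Let $y=x^*$. As $x^*$ is not removable, some player $j\ne i$ does not rank it last. Let the opponents of player $i$ use flat edges, except that player $j$ at his first turn leaves $x^*$ if it is still the current outcome. After that turn the current outcome differs from $x^*$ and can only get worse for player $i$. This proves \eqref{eq:high}.

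By \eqref{eq:flat} and Lemma~\ref{lem:rules}(i) each flat edge is in $E_{k+1}$. By \eqref{eq:high} and the same rule so is each edge that leaves a position $(x,h)$ with $h>K(k+1)$. This completes the induction, so \eqref{eq:inv}--\eqref{eq:high} hold for all $k$.

For $h=K(k+1)$ the game $G(y,h)$ has at most $(m(m+2))^{h+1}$ nodes, and by \eqref{eq:high} it is not solved in $k$ rounds. So $O$ has slow games.

For the second claim observe that
\begin{equation}
\label{eq:low}
\Out_h(x,h)=\{x\}.
\end{equation}
Indeed, if this holds for $h-1$, then by Lemma~\ref{lem:rules}(ii) the flat edge is the only edge in $E_h$ that leaves $(x,h)$.

Let $z$ be the worst outcome of player 1 in $X$. Add a position $v_0$, owned by player 1, with an edge to each position $(z,h)$ owned by another player. This does not affect the sets $E_k$ at the old positions. By \eqref{eq:flat} we always have $\secu_1^k(z,h)\le z_1$, and by \eqref{eq:high} $\best_1^k(z,h)>z_1$ if $h\ge K(k+1)$. So by Lemma~\ref{lem:rules}(i) and induction on $k$, an edge $v_0\to(z,h)$ is in $E_k$ whenever $h\ge Kk$.

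Now fix an edge $v_0\to(z,h)$ and take an edge $v_0\to(z,h')$ with $h'\ge K(h+1)$. The latter is in $E_h$ and $\Out_h(z,h')=X$. By \eqref{eq:low} and Lemma~\ref{lem:rules}(ii) the edge $v_0\to(z,h)$ is not in $E_{h+1}$. So each strategy of player 1 in $G(v_0)$ is removed in some finite round.
\end{proof}

\begin{lemma}
\label{lem:layered}
Suppose that a layered set $X\subseteq O$ has no removable outcome. Then $O$ has slow games. If moreover $X$ has no common best outcome, then $\Gamma^\omega(G)$ is empty for some $O$-game $G$.
\end{lemma}

\begin{proof}
The worst outcomes of the players lie in the lower part of $X$. They are not all equal, since a common worst outcome is removable. Say that players 1 and 2 have the worst outcomes $d$ and $c$, where $d\ne c$. For any $b$ in the upper part we have
\[
b>_1c>_1d\qquad\text{and}\qquad b>_2d>_2c.
\]
Consider the arena with the positions $B_0,B_1,\dots$, where $B_0$ is terminal and carries $b$. For $h\ge1$ there is an edge $B_h\to B_{h-1}$ and an \emph{exit} from $B_h$ to a terminal position. For odd $h$ the owner is player 1 and the exit yields $c$. For even $h$ the owner is player 2 and the exit yields $d$.

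We show by induction that $E_k$ consists of all edges $B_h\to B_{h-1}$ and the exits from the positions $B_h$ with $h>k$. Assume this for $k$. Each edge $B_h\to B_{h-1}$ is in $E_{k+1}$ by Lemma~\ref{lem:rules}(i), since $b$ is reachable. The same rule retains the exit from $B_h$ for $h>k+1$, since at $B_{h-1}$ the opponent can take his own exit, which is worse for the owner of $B_h$. Finally, $\Out_k(B_k)=\{b\}$, so by Lemma~\ref{lem:rules}(ii) the exit from $B_{k+1}$ is not in $E_{k+1}$.

Hence $G(B_{k+1})$ is not solved in $k$ rounds. It has at most $(2(m+2))^{k+2}$ nodes, so $O$ has slow games.

Suppose now that $X$ has no common best outcome. We can assume that players 1 and 2 also have different best outcomes. Indeed, if they have the same one, take a player with another best outcome; his worst outcome differs from $c$ or from $d$. Let $a$ and $b$ be the best outcomes of players 1 and 2. Both lie in the upper part, so
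\[
a>_1b>_1c>_1d\qquad\text{and}\qquad b>_2a>_2d>_2c.
\]
Extend the above arena as follows. For each odd $h$ add a position $A_h$, owned by player 2, with an edge to $B_h$ and an exit that yields $a$. Add a position $v_0$, owned by player 1, with an edge to each $A_h$.

By Lemma~\ref{lem:rules}(i) the edge $A_h\to B_h$ is in each $E_k$, because $b>_2a$. For $k<h$ player 1 can still exit at $B_h$, so $\secu_2^k(B_h)\le c_2<a_2$. Hence the exit from $A_h$ is in $E_h$. As $\Out_h(B_h)=\{b\}$, it is not in $E_{h+1}$. Consequently
\[
a\in\Out_k(A_h)\text{ for }k\le h,\qquad \Out_h(A_h)=\{a,b\},\qquad \Out_k(A_h)=\{b\}\text{ for }k>h.
\]
Player 2 can always move from $A_h$ to $B_h$, so $\secu_1^k(A_h)\le b_1<a_1$ for all $k$ and $h$. By Lemma~\ref{lem:rules}(i) and induction on $k$, the edge $v_0\to A_h$ is therefore in $E_k$ for $k\le h$. Now Lemma~\ref{lem:rules}(ii), applied with $k=h+2$ and $w'=A_{h+2}$, shows that it is not in $E_{h+3}$. So each strategy of player 1 in $G(v_0)$ is removed in some finite round.
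\end{proof}

Together these lemmas yield our first main result.

\begin{theorem}
\label{thm:wf}
Let $n\ge2$ and let $O\subseteq\mathbb R^n$ be a finite tie-free set with $m\ge1$ elements.
\begin{enumerate}[(i)]
\item If $O$ is peelable, then each $O$-game is solved in $2(m-1)$ rounds.
\item If $O$ is weakly peelable but not peelable, then each $O$-game is solved in finitely many rounds, but no finite number of rounds suffices for all finite $O$-games.
\item If $O$ is not weakly peelable, then $\Gamma^\omega(G)$ is empty for some $O$-game $G$. So $G$ is not solved in any finite or transfinite number of rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) and the first claim of (ii) follow from Lemmas~\ref{lem:safe} and~\ref{lem:remove} by induction on the number of outcomes of the game. If $O$ is not peelable, then some non-empty $X\subseteq O$ has no removable outcome, so by Lemma~\ref{lem:connected} or~\ref{lem:layered} $O$ has slow games. This gives the second claim of (ii). If $O$ is not weakly peelable, then we can choose $X$ so that it has no common best outcome either, and the same two lemmas give (iii).
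\end{proof}

In the games constructed for (iii) the root has countably many children and all proper subgames are finite. By \cite{AS23} a suitably ordered elimination reduces these games to trivial ones. This contrasts with finite $O$-games, for which the order of elimination does not affect the resulting outcome \cite{MS97}.

\section{Finite games}
\label{sec:finite}

Let $R_O(N)$ be the least $k$ such that all $O$-games with at most $N$ nodes are solved in $k$ rounds. If $O$ is not peelable, then it has slow games, so $R_O(N)=\Omega(\log N)$. We show in this section that the growth of $R_O$ is then decided by the games shaped like a centipede.

\subsection{Preliminary results}

A \bfe{word} is a finite or infinite sequence $(i_1,x^1)(i_2,x^2)\dots$ of pairs formed by a player and an outcome from $O$. It describes a path $v_1,v_2,\dots$ in which $v_t$ is owned by player $i_t$ and has two children: a leaf carrying $x^t$, called its \bfe{exit}, and $v_{t+1}$.

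A pair of indices $t<u$ is \bfe{reducible} if $i_t=i_u$ and this player ranks $x^t$ first or last in $\{x^t,x^{t+1},\dots,x^u\}$. A word is \bfe{irreducible} if it has no reducible pair. To verify this it suffices to check the pairs in which $u$ is the next index of player $i_t$ after $t$.

\begin{lemma}
\label{lem:words}
If $O$ is tame, then the irreducible words have bounded length. Otherwise there is an infinite periodic irreducible word.
\end{lemma}

\begin{proof}
There are four cases.

\Case{1} $n\ge3$ and $O$ is tame.

Take an irreducible word and let $X$ be its set of outcomes. We show by induction on $|X|$ that its length is less than $(n+1)^{|X|}$. This holds for the empty word. Otherwise let $x$ be extreme in $X$. No letter $(i,x)$ occurs twice, since two occurrences would form a reducible pair. So $x$ occurs at most $n$ times. These occurrences cut the word into at most $n+1$ irreducible words with fewer outcomes, and the bound follows.

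\Case{2} $n=2$ and $O$ is tame.

Two consecutive indices of the same player form a reducible pair. So in an irreducible word the players alternate, and player $i_t$ ranks $x^t$ strictly between $x^{t+1}$ and $x^{t+2}$ whenever these exist. Let $X$ be the set of outcomes of the word. If $|X|\le1$, the length is at most 2. Otherwise take a split of $X$. If $x^{t+1}$ and $x^{t+2}$ lie in the same part, then so does $x^t$. Hence a finite irreducible word consists of a prefix with all outcomes in one part, followed by a suffix in which the parts alternate. In this suffix $x^{t+2}$ is further from the other part than $x^t$ in the ranking of player $i_t$. So the outcomes in the suffix are all different and its length is at most $|X|$. A bound follows by induction on $|X|$.

\Case{3} $n=2$ and $O$ is not tame.

We use the fact that a permutation is separable iff it contains neither of the patterns 2413 and 3142 \cite{BBL98}. In our terms, a set of at least two outcomes that has no split contains, possibly after exchanging the players, four outcomes with
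\[
a<_1b<_1c<_1d\qquad\text{and}\qquad c<_2a<_2d<_2b.
\]
The word with the period $(1,b)(2,a)(1,c)(2,d)$ is irreducible, as the player of each letter ranks its outcome strictly between the next two.

\Case{4} $n\ge3$ and $O$ is not tame.

Take a non-empty $X\subseteq O$ without an extreme outcome. For each player consider the two-element set formed by his best and his worst outcome in $X$. These sets have no common element. So either three of them have the form $\{b,c\}$, $\{a,c\}$, $\{a,b\}$, or two of them are disjoint.

In the first situation let the three sets belong to players 1, 2 and 3, respectively. Then the word with the period $(1,a)(2,b)(3,c)$ is irreducible.

In the second situation let $\{a,b\}$ belong to player 1 and $\{c,d\}$ to player 2. Player 3 ranks some outcome neither first nor last in $\{a,b,c,d\}$. Exchanging players 1 and 2 if necessary, we can assume that it is $c$ or $d$. We can also name the outcomes so that $c>_2a>_2b>_2d$. Take the period
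\[
(2,a)(j,c)(2,b)(j',d),
\]
where $\{j,j'\}=\{1,3\}$ and player 3 is paired with the outcome just mentioned. For player 2 we have $c>_2a>_2b$ and $a>_2b>_2d$, as required. Players 1 and 3 occur once per period, each with an outcome that he ranks neither first nor last among the four. So the word is irreducible.
\end{proof}

\begin{lemma}
\label{lem:contract}
We have $R_O(N)\le N$. If the irreducible words have bounded length, then $R_O(N)=\mathcal O(\log N)$.
\end{lemma}

\begin{proof}
Consider a finite $O$-game $G$ with $\lambda\ge2$ leaves. Bypassing a node with one child changes the strategic game only by a renaming. So we can assume that each non-leaf node has at least two children.

At each node with at least two leaves among its children, retain one leaf that is best for the owner and put the edges to the other leaves into a set $F_1$. This set is safe and non-empty, and $G-F_1$ has fewer leaves than $G$. So the first claim follows from Lemma~\ref{lem:safe} by induction on $\lambda$.

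Suppose now that each word of length $L$ has a reducible pair. Call a node a \emph{link} if it has two children, exactly one of which is a leaf. The links form disjoint maximal paths. Cut each of them into \emph{blocks} of $L$ consecutive links, with fewer than $L$ links left over. Each block $v_1,\dots,v_L$ is described by a word. Choose in it a reducible pair $t<u$, say of player $i$, and put one edge into a set $F_2$ as follows.
\begin{itemize}
\item If player $i$ ranks $x^t$ last in $\{x^t,\dots,x^u\}$, take the exit of $v_t$. Change any strategy that uses it so that it continues at the nodes of player $i$ among $v_t,\dots,v_{u-1}$ and exits at $v_u$.
\item Otherwise he ranks $x^t$ first. Take the exit of $v_u$. Change any strategy that uses it so that it exits at $v_t$ and continues at $v_u$.
\end{itemize}
These changes affect only the plays that reach $v_t$. The first one replaces the outcome $x^t$ by one from $\{x^t,\dots,x^u\}$, and the second one replaces an outcome from this set by $x^t$. So the new strategy is at least as good as the old one against all strategies of the opponents. The changes for different blocks and for $F_1$ concern disjoint sets of nodes and can be made one after another. Hence $F:=F_1\cup F_2$ is safe. The game $G-F$ has $\lambda-|F|$ leaves.

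We now estimate $|F|$. At most $|F_1|$ nodes have two or more leaves as children. They include all non-leaf nodes without a non-leaf child, so also at most $|F_1|$ nodes have two or more non-leaf children. Hence at most $2|F_1|$ non-leaf nodes are not links. Each maximal path of links is followed by a different such node, so there are at most $L|F_2|+2L|F_1|$ links. Finally, apart from the leaves cut off by $F_1$, each non-leaf node has at most one leaf as a child. Therefore
\[
\lambda\le|F_1|+2|F_1|+L|F_2|+2L|F_1|\le(2L+3)|F|.
\]
So deleting $F$ multiplies the number of leaves by at most $1-1/(2L+3)$. After $\mathcal O(\log\lambda)$ such deletions one leaf remains, and Lemma~\ref{lem:safe} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:linear}
If there is an infinite periodic irreducible word, then $R_O(N)=\Omega(N)$.
\end{lemma}

\begin{proof}
Let $(i_1,x^1)(i_2,x^2)\dots$ be such a word, with a period of length $P$.

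\medskip\noindent\emph{Observation.} Let $t<u$ and $i_t=i_u=i$. Then there are indices $\theta^-,\theta^+\in\{t+1,\dots,u\}$, each equal to $u$ or belonging to another player, such that $x^{\theta^-}<_ix^t<_ix^{\theta^+}$.

Indeed, choose $\theta^-$ and $\theta^+$ in $\{t,\dots,u\}$ with the worst and the best outcome for player $i$. The inequalities are strict because $(t,u)$ is not reducible. If one of the two indices belonged to player $i$ and were smaller than $u$, it would form a reducible pair with $u$.

\medskip
Let $G_L$ be the game described by the first $L$ letters, in which $v_{L+1}$ is a leaf with an arbitrary outcome from $O$. It has $2L+1$ nodes. The \emph{exit time} of a strategy is the least $t$ such that it exits at $v_t$, or $\infty$ if there is none. Strategies of a player with the same exit time always yield the same outcome. The players who do not occur in the word have a single strategy, and we ignore them.

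We show by induction on $k$ that each strategy with an exit time at most $L-2Pk$ belongs to $\Gamma^k(G_L)$. Assume this for $k$. Let $s_i$ have the exit time $t\le L-2P(k+1)$ and let $s_i'$ have an exit time $u\ne t$. It suffices to find $q\in\Gamma_{-i}^k(G_L)$ against which $s_i$ is strictly better than $s'_i$.

For an index $\theta\le t+P$ let $q^\theta$ be a joint strategy of the opponents in which the exit time of each of them is his first index $\ge\theta$. These exit times are smaller than $t+2P$, so $q^\theta\in\Gamma_{-i}^k(G_L)$.

\Case{1} $u<t$.

Let $\theta$ be the index $\theta^+$ for the pair $(u,t)$. Against $q^\theta$ the strategy $s'_i$ yields $x^u$, and $s_i$ yields $x^\theta>_ix^u$.

\Case{2} $u>t$.

Let $\theta$ be the index $\theta^-$ for the pair $(t,\min(u,t+P))$. We have $\theta\ne t+P$, since $x^{t+P}=x^t$. So either $\theta=u$, or $\theta<u$ and $\theta$ belongs to another player. Against $q^\theta$ the strategy $s_i$ yields $x^t$, and $s_i'$ yields $x^\theta<_ix^t$.

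\medskip
This completes the induction. Now let $L=2P(k+1)$. All strategies with an exit time at most $2P$ are in $\Gamma^k(G_L)$, so $x^1,\dots,x^P$ are outcomes of this game. They are not all equal, as the pair $(1,P+1)$ is not reducible. Thus a game with $4P(k+1)+1$ nodes is not solved in $k$ rounds.
\end{proof}

\subsection{The growth of the number of rounds}

We can now state our second main result. The implied constants depend on $O$.

\begin{theorem}
\label{thm:growth}
Let $n\ge2$ and let $O\subseteq\mathbb R^n$ be a finite tie-free set with $m\ge1$ elements.
\begin{enumerate}[(i)]
\item If $O$ is peelable, then $R_O(N)\le2(m-1)$ for all $N$.
\item If $O$ is tame but not peelable, then $R_O(N)=\Theta(\log N)$.
\item If $O$ is not tame, then $R_O(N)=\Theta(N)$.
\end{enumerate}
In particular, the number of rounds has a bound independent of the game tree iff $O$ is peelable.
\end{theorem}

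\begin{proof}
Part (i) is contained in Theorem~\ref{thm:wf}. In (ii) the upper bound follows from Lemmas~\ref{lem:words} and~\ref{lem:contract}. The lower bound holds because $O$ has slow games, by Lemmas~\ref{lem:connected} and~\ref{lem:layered}. In (iii) the upper bound is the first claim of Lemma~\ref{lem:contract}, and the lower bound follows from Lemmas~\ref{lem:words} and~\ref{lem:linear}.
\end{proof}

\end{document}
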